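# On the Limits of Sequential Decoding of PAC Codes with Polarized Bias Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential decoders of polarization-adjusted convolutional (PAC) codes commonly use the bit-channel capacities or cutoff rates as bias values. We determine two limits of these metrics for the stack and Fano algorithms on a binary symmetric or binary-input Gaussian channel $W$, optimized over all rate profiles and convolutions. First, with the capacity bias and a search limit $L\ge N$ satisfying $\log_2\log_2 L=(\tau+o(1))\sqrt{\log_2 N}$, the supremum of the achievable rates is $I(W)\Phi(\tau)$, where $N$ is the block length and $\Phi$ is the standard normal distribution function. Every polynomial search limit therefore gives exactly half of capacity. Second, consider unlimited search with either bias, and codes whose maximum-likelihood error probability is at most $1/2$ on a fixed, slightly noisier channel. At every positive rate, every moment of the computation is exponential in $N$. The largest rate at which such codes admit a Pareto bound with a polynomial constant is $\Theta(\log\log N/\sqrt{\log N})$. The constructions attaining both limits use convolutions of unrestricted constraint length.

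## I. Introduction

Polarization-adjusted convolutional (PAC) codes perform remarkably well at short block lengths under sequential decoding [1]. Since polarization raises the average bit-channel cutoff rate to capacity, one may hope that the search stays cheap as the length grows. Arıkan [1] suggested, as a heuristic, that a rate profile below the polarized cutoff rate profile should give low complexity.

Moradi [2] proposed to use the capacity or the cutoff rate of each bit-channel as its bias, at frozen and information positions alike. The capacity bias gives the correct path a metric of mean zero, as does the earlier min-sum score of [3]. For the cutoff-rate bias, [2] derives a Pareto upper bound on the computation. The derivation uses a genie-aided model, in which wrong branches are scored with the correct past and branch metrics are treated as independent. Pareto bounds and the associated code design are pursued further in [4].

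The classical lower bounds on computation are those of Jacobs and Berlekamp [5] and Arıkan [6]. For PAC codes, a cutoff rate phenomenon was observed numerically in [7]. The closest earlier lower bound is in [8], which applies the guessing inequality to the sub-blocks of the polar transform. That argument gives exponential mean computation when a sub-block operates above its own cutoff rate. It leaves open what happens when the rate profile respects these constraints.

We analyze the actual decoder with the bias values of [2], on a binary symmetric channel (BSC) or a binary-input additive white Gaussian noise (BI-AWGN) channel $W$.

- **Search-limited decoding.** For the capacity bias, Theorem 1 gives the exact trade-off between rate and search limit. Polynomial and quasi-polynomial limits achieve $I(W)/2$ and no more. In comparison, successive cancellation achieves $I(W)$ with $N$ visits [9].
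- **Search-unlimited decoding.** Theorem 2 concerns codes with a *margin*, meaning that maximum-likelihood (ML) decoding succeeds with probability at least $1/2$ on a fixed noisier channel. For either bias and every positive rate, all moments of the computation are exponential in $N$. Thus no condition on the rate profile of such codes gives the actual decoder a Pareto bound with a subexponential constant.
- **The rate that remains.** Theorems 2 and 3 show that, for codes with a margin, the largest rate with polynomial moments is $\Theta(\log\log N/\sqrt{\log N})$.

The results have a common source. A wrong decision on a typical good bit-channel costs about $\sqrt N$ in metric, and the correct path also fluctuates on the scale $\sqrt N$. Which effect is larger is decided by the random walk formed by the binary digits of the bit index. The endpoint of this walk governs Theorem 1, and its minimum governs Theorems 2 and 3. All three theorems are asymptotic and do not conflict with the simulations at $N=128$ in [2].

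Logarithms are to base 2, and $N=2^n$. Vectors are in boldface, with $\mathbf u^i=(u_1,\dots,u_i)$. The letters $c$ and $K$ denote positive constants that may change between occurrences. They may depend on the channel, the threshold spacing, and other fixed parameters, but not on $N$.

Section II describes the codes and the decoder. Section III compares the metrics of correct and wrong paths. Sections IV and V treat limited and unlimited search, and Section VI concludes. The lemmas and theorems are proved in the Appendix.

## II. Preliminaries

### A. Bit-channels and blocks

Throughout, $W$ is a BSC with crossover probability in $(0,1/2)$ or a BI-AWGN channel with noise variance $\sigma^2>0$. We write $I_i=I(W_N^{(i)})$, and $Z$ denotes the Bhattacharyya parameter.

Expand $i-1$ in $n$ binary digits, most significant first, and read 0 as $-$ and 1 as $+$. A string $s$ of $j\le n$ signs specifies a synthetic channel $W^s$. It also specifies the *block* of $M_s=N2^{-j}$ consecutive indices that begin with $s$. Let $w(s)$ be the number of plus signs, and define

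$$S(s)=2w(s)-j,\qquad t_s=M_s2^{w(s)},\qquad g_s=t_s^2/N=M_s2^{S(s)}. \tag{1}$$

Appending a plus leaves $t_s$ unchanged, and appending a minus halves it.

For independent uniform signs, write $S_j$ and $Z_j$ for $S(s)$ and $Z(W^s)$ after $j$ steps. By the reflection principle, for integers $h\ge0$ and $J\ge1$,

$$P\Big(\min_{j\le J}S_j\ge-h\Big)=\Theta\Big(\min\Big\{1,\frac{h+1}{\sqrt J}\Big\}\Big). \tag{2}$$

We use three known facts about polarization.

1. A plus step squares $Z$, and a minus step at most doubles it. Moreover, $Z_j\to Z_\infty\in\{0,1\}$ almost surely, with $P(Z_\infty=0)=I(W)$ [9].
2. If $\log\log(1/\epsilon_j)=j/2-x\sqrt j/2+o(\sqrt j)$ for a fixed real $x$, then [10, Theorem 3]
$$P(Z_j\le\epsilon_j)\to I(W)\Phi(x),\qquad P(Z_j\ge1-\epsilon_j)\to(1-I(W))\Phi(x). \tag{3}$$
3. There is a $\kappa\in(0,1/3]$ with $\mathbb E\sqrt{Z_n(1-Z_n)}\le\frac12N^{-\kappa}$ for large $n$ [11], [12].

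The cutoff rate $E_0=1-\log(1+Z)$ and the capacity satisfy $E_0\le I\le\sqrt{1-Z^2}$ [9]. Considering $Z\le1/2$ and $Z\ge1/2$ separately gives $I-E_0\le2\sqrt{Z(1-Z)}$. Hence, for large $n$,

$$\sum_{i=1}^N\big(I_i-E_0(1,W_N^{(i)})\big)\le N^{1-\kappa}. \tag{4}$$

### B. PAC coding scheme and metric

A *pre-transformed polar code* consists of the words $\mathbf u\mathbf F^{\otimes n}$, where $\mathbf u=\mathbf v\mathbf T$, $\mathbf v_{\mathcal A^c}=\mathbf 0$, $\mathbf F=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$, and $\mathbf T$ is upper triangular with unit diagonal. It is a PAC code if $\mathbf T$ is Toeplitz. Its rate is $|\mathcal A|/N$, and $k_s$ denotes the number of information indices in block $s$.

The partial path metric of [2] is

$$\Gamma(\mathbf u^i)=\log P(\mathbf u^i\mid\mathbf y)+\sum_{l\le i}(1-b_l), \tag{5}$$

where the posterior is computed for $\mathbf u$ uniform on $\mathbb F_2^N$. We always assume $0\le b_i\le I_i$. The *capacity bias* is $b_i=I_i$, and the *cutoff-rate bias* is $b_i=E_0(1,W_N^{(i)})$. Let $\Gamma_i$ be the metric of the correct node at depth $i$. Every branch metric is at most 1, and $\mathbb E[\Gamma_i-\Gamma_{i-1}]=I_i-b_i$.

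Let $\lambda_a$ be the log-likelihood ratio (LLR) of the $a$th channel output in favor of the transmitted bit. These variables are i.i.d., their law does not depend on the codeword, and $\mathbb E\,2^{|\lambda_a|}<\infty$.

Given the correct past, the successive cancellation recursion supplies block $s$ with LLRs $\lambda_{s,1},\dots,\lambda_{s,M_s}$. They are i.i.d. LLRs of $W^s$ in favor of its input. The variable $\lambda_{s,a}$ depends only on the $\lambda_{a'}$ with $a'\equiv a\pmod{M_s}$. If a continuation through the block differs from the correct one by $\mathbf e$, its conditional posterior is

$$\prod_{a=1}^{M_s}\frac{2^{-x_a\lambda_{s,a}}}{1+2^{-\lambda_{s,a}}},\qquad \mathbf x=\mathbf e\mathbf F^{\otimes\log M_s}. \tag{6}$$

A plus step adds two LLRs, and a minus step returns a value no larger in magnitude than either input. Consequently,

$$|\lambda_{s,a}|\le\text{a fixed sum of }2^{w(s)}\text{ of the variables }|\lambda_{a'}|. \tag{7}$$

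Both (6) and (7) hold for every channel output.

### C. Sequential decoder

The decoder is the Fano algorithm with a fixed threshold spacing $\Delta>0$, or the stack algorithm, for which we put $\Delta=0$. Ties are broken arbitrarily. A node is *visited* when the Fano decoder moves to it or the stack decoder takes it from the top of the stack. Decoding ends at the first visited leaf. We need only two properties.

**(P1)** Let $\nu$ and $\nu'$ be descendants of a node $\mu$. If $\nu'$ is visited and every node from $\mu$ to $\nu$, inclusive, has metric greater than $\Gamma(\nu')+\Delta$, then $\nu$ is visited.

**(P2)** If the last correct ancestor of a visited wrong node $\nu$ has depth $i$, then $\Gamma(\nu)\ge\min_{l\ge i}\Gamma_l-\Delta$.

For the stack algorithm, once $\mu$ is visited, the stack holds a node of the path from $\mu$ to $\nu$ until $\nu$ is visited. This gives (P1), and the same observation for the correct path gives (P2).

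The Fano algorithm searches the subtree of a visited node $\mu$ in passes with thresholds $T_0,T_0-\Delta,\dots$, where $\Gamma(\mu)-\Delta<T_0\le\Gamma(\mu)$. A pass with threshold $T$ visits only descendants whose paths from $\mu$ stay at or above $T$, and it visits all of them unless decoding ends [13, Sec. 6.9]. In (P1), a pass with $T\in(\Gamma(\nu'),\Gamma(\nu')+\Delta]$ is completed before $\nu'$ is reached. In (P2), decoding ends no later than the first pass at the correct ancestor with $T\le\min_{l\ge i}\Gamma_l$. This proves both properties.

Let $C$ be the number of distinct visited nodes other than the root. Lower bounds on $C$ also apply when repeated visits are counted. Conversely, all metrics lie between $-\sum_a(1+|\lambda_a|)$ and $N$, so the Fano decoder makes at most

$$2+\Big(2N+\sum_a|\lambda_a|\Big)\Big/\Delta \tag{8}$$

forward visits to any node.

## III. Metrics of the Correct and Wrong Paths

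The branch metrics of the correct path are dependent. Their sums are nevertheless concentrated, even if the decoder is mismatched to the channel.

**Lemma 1.** *Let $\lambda_1,\dots,\lambda_N$ have any i.i.d. law with $\mathbb E\,2^{|\lambda_1|}\le B$. For $0\le i<l\le N$, $G=\Gamma_l-\Gamma_i$, and $t>0$,*

$$P(|G-\mathbb EG|\ge t)\le2\cdot2^{-c\min\{t^2/N,\;t\}},$$

*where $c$ depends only on $B$.*

Define $H_s=\sum_{a=1}^{M_s}(1+|\lambda_{s,a}|)$. The next lemma says that a fall of the correct path by more than $H_s+\Delta$ forces an exhaustive search of block $s$.

**Lemma 2.** *Let block $s$ begin at index $i+1$. Then $C\ge2^{k_s}$ in each of the following cases.*

*(a) The decoder output is correct, and $\Gamma_i-\Gamma_l>H_s+\Delta$ for some $l>i$.*

*(b) No leaf has metric above $\Gamma_N$, and $\Gamma_l-\Gamma_N>H_s+\Delta$ for all $0\le l\le i$.*

Our constructions need one convolution with linear minimum distance at every scale. It is obtained by a Gilbert–Varshamov argument. The related idea of removing low-weight words with random dynamic frozen bits appears in [14].

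**Lemma 3.** *Let $q\ge2$ be a power of two. There are $d>0$ and a binary sequence $f_0=1,f_1,f_2,\dots$ whose upper triangular Toeplitz matrices $\mathbf T_M$ have the following property. For every $M=2^m$ and every nonzero $\mathbf v\in\mathbb F_2^M$ that vanishes at the multiples of $q$, the word $\mathbf v\mathbf T_M\mathbf F^{\otimes m}$ has weight at least $dM$.*

Let $\mathcal E_s$ be the event that the decoder visits a node at the last depth of block $s$ whose first wrong bit lies in that block.

**Lemma 4.** *Use the convolution of Lemma 3, and suppose that positions $q,2q,\dots$ within block $s$ are frozen. If $Z(W^s)\le2^{-z}$ and $dz\ge4+2\Delta$, then, with $t=dzM_s$,*

$$P(\mathcal E_s)\le3N\,2^{-c\min\{t^2/N,\;t\}}.$$

## IV. Search-Limited Decoding

A decoder with search limit $L$ *fails* if the unlimited decoder is wrong or has $C>L$. For the capacity bias, the achievable rates are as follows.

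**Theorem 1.** *Let $b_i=I_i$, and let the search limits $L_N\ge N$ satisfy $(\log\log L_N)/\sqrt n\to\tau\in[0,\infty)$.*

*(a) If $R<I(W)\Phi(\tau)$, there are PAC codes of rate at least $R$ whose failure probability tends to zero.*

*(b) If $R>I(W)\Phi(\tau)$, every sequence of pre-transformed polar codes of rate at least $R$ has failure probability at least $1/2-o(1)$.*

Below $I(W)/2$, therefore, $N$ visited nodes suffice. For $I(W)/2<R<I(W)$, the required search limit jumps to

$$L=2^{\,2^{(\Phi^{-1}(R/I(W))+o(1))\sqrt{\log N}}},$$

which exceeds every quasi-polynomial in $N$. By (8) and the proof of part (a), the theorem also holds with repeated visits counted, provided that $L_N\ge N^3$.

## V. Distribution of Computation

### A. Lower bound

For $0<\delta\le1/4$, define a noisier channel $W_\delta$. For the BSC, it is $W$ followed by a BSC with crossover probability $\delta$. For the BI-AWGN channel, it has noise variance $(1+\delta)\sigma^2$.

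A code has *margin* $\delta_0$ if its ML error probability on $W_{\delta_0}$ is at most $1/2$. A code sequence that is reliable at some noise level has a fixed margin at every lower noise level, for large $N$. We use the margin to rule out an early stop at a wrong leaf with a high metric.

Let $J$ be an integer satisfying

$$2\le J\le n/3,\qquad \sum_{i=1}^N(I_i-b_i)\le N2^{-J}. \tag{9}$$

By (4), both the capacity bias and the cutoff-rate bias allow every $J$ with $2\le J\le\kappa n$.

By (7), $\mathbb EH_s=O(t_s)$. A Gaussian fall of size $t_s$ has a probability exponent of order $t_s^2/N=g_s$. The following lemma turns this comparison into a bound.

**Lemma 5.** *Fix $\delta_0$. There is a constant $K_0$ such that the following holds for all large $n$, every code with margin $\delta_0$, and every bias and $J$ satisfying (9). If $s$ has length at most $J$, its first minus sign is at position $r$, and $S(s)\le-K_02^r$, then*

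$$\log P(C\ge2^{k_s})\ge-2^{K_02^r}g_s.$$

When $S(s)$ is very negative, this exponent is a small fraction of $M_s$. Such a block must be almost entirely frozen if the moments of $C$ are to be small. Since the walk $S_j$ is recurrent, these blocks cover almost all indices.

**Theorem 2.** *Fix $\beta>0$ and $\delta_0$. There is a constant $K$ such that, for all large $n$ and under (9), every pre-transformed polar code of rate $R$ and margin $\delta_0$ satisfies*

$$\log\mathbb E[C^\beta]\ge\beta N2^{-J}\Big(R-K\frac{\log J}{\sqrt J}\Big). \tag{10}$$

*In particular, for the capacity bias and for the cutoff-rate bias, such codes satisfy:*

*(a) $\mathbb E[C^\beta]\ge2^{cN}$ if $R$ is bounded away from zero;*

*(b) $\mathbb E[C^\beta]\ge2^{\sqrt N}$ if $R\ge K'(\log n)/\sqrt n$, for a suitable constant $K'$.*

A Pareto bound $P(C\ge L)\le AL^{-\beta}$ for all $L\ge1$ implies $\mathbb E[C^{\beta/2}]\le1+A$. Hence, in case (a), $A$ must be exponential in $N$ however small $\beta$ is. The same holds for a Pareto bound on the computation in each incorrect subtree, the form considered in [2], since a union bound changes $A$ only by a polynomial factor.

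Inequality (10) also covers the scaled bias $\alpha I_i$ studied in [2], with $J=\lfloor\log\frac1{1-\alpha}\rfloor$. For codes with a fixed margin, the supremum of the rates with subexponential mean computation tends to zero as $\alpha\uparrow1$.

### B. A matching construction

The rate in Theorem 2(b) has the right order. To attain it, we place information only at indices whose walk never falls below $-\frac14\log n$.

**Theorem 3.** *For all large $n$, there are PAC codes with margin $1/4$ and rate at least $c(\log n)/\sqrt n$ that have the following property. For every bias with $0\le b_i\le I_i$, the number $\tilde C$ of visited wrong nodes satisfies*

$$\mathbb E[\tilde C^\beta]\to0\quad\text{for every }\beta>0.$$

For these codes the error probability tends to zero, $C\le N+\tilde C$, and $P(\tilde C\ge L)\le o(1)L^{-\beta}$ uniformly in $L$. By (8), the moments remain polynomial when repeated visits are counted. Thus, for either bias of [2] and any fixed margin, the largest rate with a polynomial $\beta$th moment is $\Theta(\log\log N/\sqrt{\log N})$.

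## VI. Conclusion

On the BSC and the BI-AWGN channel, the capacity bias achieves exactly half of capacity under a polynomial search limit. With unlimited search and codes with a margin, both polarized biases have computational cutoff rate zero, and we determined the order at which it vanishes. As for convolutional codes, a bias close to capacity leaves the correct path with too little drift. Polarization moves the cutoff-rate bias into this regime as well.

We have not determined the search-limited trade-off for the cutoff-rate bias, or whether the margin assumption in Theorem 2 can be replaced by reliability on $W$ itself.

## Appendix

### A. Proof of Lemma 1

Let $\mathcal C_i$ be the span of the last $N-i$ rows of $\mathbf F^{\otimes n}$. By (5), and (6) for the empty string,

$$G=\log\sum_{\mathbf x\in\mathcal C_l}2^{-\sum_ax_a\lambda_a}-\log\sum_{\mathbf x\in\mathcal C_i}2^{-\sum_ax_a\lambda_a}+\text{constant}.$$

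The partial derivatives of each logarithm lie in $[-1,0]$, so $G$ is 1-Lipschitz in each $\lambda_a$. Reveal the LLRs in order. The Doob martingale differences satisfy $|D_a|\le|\lambda_a|+\mathbb E|\lambda_1|$. Using $e^x\le1+x+x^2e^{|x|}$, we obtain

$$\mathbb E[e^{\theta D_a}\mid\lambda_1,\dots,\lambda_{a-1}]\le e^{K\theta^2}\qquad(|\theta|\le1/2),$$

where $K$ depends only on $B$. Hence $\mathbb E e^{\theta(G-\mathbb EG)}\le e^{KN\theta^2}$. The Chernoff bound with $|\theta|=\min\{t/(2KN),1/2\}$ gives the claim. ∎

### B. Proof of Lemma 2

Each factor in (6) is at least $2^{-1-|\lambda_{s,a}|}$. A partial continuation has posterior at least that of any of its completions, and $1-b_l\ge0$. Therefore every descendant, within block $s$, of the correct node at depth $i$ has metric at least $\Gamma_i-H_s$. There are $2^{k_s}$ such descendants $\nu$ at the last depth of the block.

In case (a), apply (P1) with $\mu$ and $\nu'$ the correct nodes at depths $i$ and $l$. In case (b), take $\mu$ to be the root and $\nu'$ the output leaf, whose metric is at most $\Gamma_N$. In both cases every $\nu$ is visited. ∎

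### C. Proof of Lemma 3

Choose $f_1,f_2,\dots$ independently and uniformly. Fix $d_0\in(0,1/2)$ with binary entropy at most $1/(4q)$.

Let $M\ge2q$, and suppose that the first one of $\mathbf v$ is at position $i\le M/2$. Coordinate $i+a$ of $\mathbf v\mathbf T_M$ is $f_a$ plus a function of $f_0,\dots,f_{a-1}$, so the last $M-i$ coordinates are uniform. Since $\mathbf F^{\otimes m}$ is invertible, the encoded word has weight at most $d_0M$ with probability at most $2^{M/(4q)-(M-i)}$.

For each such $i$ there are at most $2^{M-i-M/(2q)}$ admissible vectors $\mathbf v$. The probability that any of them, for any $i\le M/2$, has encoded weight at most $d_0M$ is thus at most $M2^{-M/(4q)}$. These probabilities sum to less than 1 over $M\ge M_0$, for some $M_0\ge2q$. Fix a sequence avoiding all these events, and put $d=\min\{d_0,1/M_0\}$.

For $M<M_0$, the claim holds because the encoded word is nonzero. For $M\ge M_0$, only vectors with zero first half remain. Their encoded word consists of two copies of the length-$M/2$ encoding of their second half. Since $q$ divides $M/2$, induction completes the proof. ∎

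### D. Proof of Lemma 4

Let $i$ be the last index of the block, and write $M=M_s$. By (6), a node of the kind counted in $\mathcal E_s$ has metric $\Gamma_i-\sum_ax_a\lambda_{s,a}$. Its past is correct and $\mathbf T$ is Toeplitz, so Lemma 3 shows that $\mathbf x$ has weight at least $dM$. Since $\mathbb E\,2^{-\lambda_{s,a}/2}=Z(W^s)$,

$$P\Big(\sum_ax_a\lambda_{s,a}\le t\Big)\le2^{t/2}\,2^{-zdM}=2^{-t/2}.$$

There are at most $2^M\le2^{t/4}$ such nodes. Except with probability $2^{-t/4}$, they all have metric below $\Gamma_i-t$.

If one of them is nevertheless visited, (P2) gives an $l\ge i-M$ with

$$\Gamma_l<\Gamma_i-t+\Delta\le\Gamma_i-t/2.$$

This is impossible for $l\le i$, because branch metrics are at most 1 and $M\le t/4$. For $l>i$ we have $\mathbb E[\Gamma_l-\Gamma_i]\ge0$. Lemma 1 and a union bound over $l$ finish the proof. ∎

### E. Proof of Lemma 5

We show that case (b) of Lemma 2 is likely on a slightly noisier channel, and then change measure.

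*Capacity loss in a later block.* The block $+^r$ comes after $s$, and its channel is equivalent to $m=2^r$ repetitions of $W$. We claim that, for a constant $K_1>0$,

$$I(W^{+^r})-I(W_\delta^{+^r})\ge m\,\delta\,2^{-K_1m}\qquad(0<\delta\le1/4). \tag{11}$$

The error probability $\pi_m$ of the repetition channel is at least $Z(W)^{2m}/4$ [10, eq. (1)].

For the BSC, degrade only the first output. A BSC with crossover probability $\delta$ is a degraded version of an erasure channel with erasure probability $2\delta$. The loss is therefore at least $2\delta I(X;Y_1\mid Y_2,\dots,Y_m)$. By concavity of mutual information in the input distribution, this is at least $4\delta\pi_{m-1}I(W)$.

For the BI-AWGN channel, the signal-to-noise ratio of the repetition channel drops by $m\delta/((1+\delta)\sigma^2)$. The derivative of mutual information in nats is half the minimum mean-square error [15], and this error is at least $2\pi_m$ on the interval concerned. This proves (11) in both cases.

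*The fall of the correct path.* Let $Q$ be the law when the channel is $W_\delta$ and the decoder still uses the metric for $W$. By symmetry, expectations of correct branch metrics can be computed with $\mathbf u$ uniform. Since cross-entropy is at least entropy,

$$\mathbb E_Q[\Gamma_a-\Gamma_{a-1}]\le I\big((W_\delta)_N^{(a)}\big)-b_a\le I_a-b_a.$$

Let $s$ begin at index $i+1$. Use the first inequality on the block $+^r$ and the second elsewhere. By (9), (11), and $t_s\ge N2^{-J}$,

$$\mathbb E_Q[\Gamma_l-\Gamma_N]\ge N\delta2^{-K_1m}-t_s\qquad(0\le l\le i). \tag{12}$$

The expectation $\mathbb E_Q2^{|\lambda_1|}$ is bounded uniformly for $\delta\le1/4$. In particular, (7) gives $\mathbb E_QH_s\le K_2t_s$. Choose

$$\delta=(10K_2+3)\,2^{K_1m}\,t_s/N.$$

Since $t_s/N\le2^{S(s)}\le2^{-K_0m}$, a sufficiently large $K_0$ ensures $\delta\le\delta_0$.

The right side of (12) now equals $(10K_2+2)t_s$. As $t_s\ge N^{2/3}$, Lemma 1 shows that, with $Q$-probability $1-o(1)$ uniformly in $s$,

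$$\Gamma_l-\Gamma_N\ge(10K_2+1)t_s\quad\text{for all }l\le i.$$

By Markov's inequality, $Q(H_s\le10K_2t_s)\ge0.9$.

*The other leaves.* Consider the event that no codeword is strictly closer to $\mathbf y$ than the transmitted one. It has probability at least $1/2$ on $W_{\delta_0}$. For the BSC, it is preserved when channel errors are removed. For the BI-AWGN channel, it is a convex set of noise vectors containing zero. It therefore has probability at least $1/2$ under $Q$ as well. On this event no leaf has metric above $\Gamma_N$.

For large $n$ we have $t_s>\Delta$, so the event $\mathcal B$ of Lemma 2(b) satisfies $Q(\mathcal B)\ge1/4$.

*Change of measure.* For both channels, $D(Q\|P)\le K_3N\delta^2$. Data processing gives $D(Q\|P)\ge Q(\mathcal B)\log(1/P(\mathcal B))-1$. Hence

$$\log\frac1{P(\mathcal B)}\le4+4K_3(10K_2+3)^2\,2^{2K_1m}g_s\le2^{K_0m}g_s$$

for sufficiently large $K_0$, because $g_s\ge1$. Lemma 2 completes the proof. ∎

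### F. Proof of Theorem 1

In each part we choose a constant $\tau'\ge0$ and consider the blocks of size $M=2^m$, where $m=\lfloor\tau'\sqrt n\rfloor$. Their strings have length $j=n-m$.

**Part (a).** Take $\tau'=0$ if $\tau=0$. Otherwise take $0<\tau'<\tau$ with $I(W)\Phi(\tau')>R$. Choose a power of two $q$ with $(1-1/q)I(W)\Phi(\tau')>R$, and use the convolution of Lemma 3.

Put $z=n\sqrt N/M$, and select the blocks with $Z(W^s)\le2^{-z}$. Within each selected block, freeze only positions $q,2q,\dots$. Freeze all other blocks entirely. Since

$$\log z=j/2-\tau'\sqrt j/2+o(\sqrt j),$$

(3) shows that the rate exceeds $R$ for large $n$.

Lemma 4 applies with $t=dn\sqrt N$. The probability that $\mathcal E_s$ occurs for some selected block is at most $3N^22^{-cn^2}\to0$. If none occurs, the output is correct and at most $2^M$ nodes are visited at each depth. For $\tau>0$, this gives $C\le N2^M\le L_N$ for large $n$. For $\tau=0$, we have $M=1$, no wrong node is visited, and $C=N$.

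**Part (b).** Choose $\tau'>\tau$ such that $3\gamma:=R-I(W)\Phi(\tau')>0$. Call a block *weak* if $\mathbb E|\lambda_{s,1}|\le\sqrt N/(nM)$.

*Counting weak blocks.* If $s$ is not weak, (7) gives

$$S(s)\ge-m-O(\log n)=-(\tau'+o(1))\sqrt j. \tag{13}$$

Also $\mathbb E|\lambda_{s,1}|\ge2$ for large $n$, while $\mathbb E\lambda_{s,1}^2\le KN^2$ by (7). The Cauchy–Schwarz inequality gives $P(|\lambda_{s,1}|\ge1)\ge cN^{-2}$. The identity

$$Z(W^s)=\mathbb E\,\frac{2}{2^{\lambda_{s,1}/2}+2^{-\lambda_{s,1}/2}}$$

then yields $1-Z(W^s)\ge cN^{-2}$.

The second limit in (3), with $x$ arbitrarily large, gives $\liminf P(1-Z_j<cN^{-2})\ge1-I(W)$. Together with $Z_j\to Z_\infty$, this implies

$$P(1-Z_j\ge cN^{-2},\ Z_\infty=1)\to0.$$

Up to $o(1)$, the fraction of blocks that are not weak is thus at most the probability that $Z_\infty=0$ and (13) holds. The event $Z_\infty=0$ can be approximated by events depending on finitely many signs. By the central limit theorem, this probability tends to $I(W)\Phi(\tau')$.

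Fix $r$ with $2^{-r}\le\gamma$. For large $n$, at least $\gamma N$ information indices lie in weak blocks outside the final block $+^r$. One of these weak blocks, say $s$, has $k_s\ge\gamma M$. Since $\tau'>\tau$,

$$2^{k_s}>L_N,\qquad \mathbb EH_s\le M+\sqrt N/n=o(\sqrt N). \tag{14}$$

*A fall after the weak block.* Let $s$ begin at index $i+1$, and put $l_0=N(1-2^{-r})>i$. By (6), $\Gamma_N-\Gamma_{l_0}$ is a sum of $N2^{-r}$ i.i.d. nonconstant variables whose law does not depend on $N$. Its standard deviation is $2v\sqrt N$ for some constant $v>0$. For at least one $l\in\{l_0,N\}$, the centered variable $\Gamma_l-\Gamma_i$ therefore has standard deviation at least $v\sqrt N$.

Fix $k\ge r$, and round $i$ down to a multiple $i'$ of $N2^{-k}$. Group the channel outputs by their residues modulo $N2^{-k}$. This expresses $\Gamma_l-\Gamma_{i'}$ as a sum of $N2^{-k}$ i.i.d. centered variables of finite variance. Their law belongs to a finite list independent of $N$, so the central limit theorem applies uniformly.

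To bound the remainder, consider any block $s'$. Up to a constant, the increment of the correct metric across it is $-\sum_a\xi_a$, where the variables $\xi_a=\log(1+2^{-\lambda_{s',a}})\ge0$ are independent and $\mathbb E\,2^{\xi_a}=2$. Its variance is at most an absolute constant times $M_{s'}$. The interval $(i',i]$ is a union of blocks of distinct sizes below $N2^{-k}$. Summing their standard deviations gives

$$\mathbb E(\Gamma_i-\Gamma_{i'})^2\le KN2^{-k},$$

with $K$ independent of $k$.

For large $k$, the standard deviation of $\Gamma_l-\Gamma_{i'}$ is thus at least $v\sqrt N/2$. For every $\epsilon>0$, the central limit theorem and Chebyshev's inequality give

$$\liminf_{n\to\infty}P(\Gamma_i-\Gamma_l>\epsilon\sqrt N)\ge\Phi(-4\epsilon/v)-K2^{-k}/\epsilon^2.$$

Let $k\to\infty$, use (14), and then let $\epsilon\to0$. It follows that $\Gamma_i-\Gamma_l>H_s+\Delta$ with probability at least $1/2-o(1)$. On this event, Lemma 2(a) shows that the output is wrong or $C>L_N$. ∎

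### G. Proof of Theorem 2

Put $\Lambda=\log\mathbb E[C^\beta]\ge0$. For every block covered by Lemma 5, we have $\Lambda\ge\beta k_s-2^{K_02^r}g_s$. By (1),

$$\frac{k_s}{M_s}\le\frac1\beta\Big(2^{S(s)+K_02^r}+\frac{\Lambda2^J}{N}\Big). \tag{15}$$

Read the signs of a uniformly chosen index, and let $r$ be the position of its first minus. Stop at the first $j$ with $r\le j\le J$ and

$$S_j\le-K_02^r-\log J,$$

if there is one. The stopped strings define disjoint blocks. By (15), the fraction of information indices in each is at most $\beta^{-1}(J^{-1}+\Lambda2^J/N)$.

The first minus occurs at position $r$ with probability $2^{-r}$. The probability of no minus in the first $\lfloor\frac12\log J\rfloor$ positions is at most $2/\sqrt J$. For $r\le\frac12\log J$, the walk is at height $r-2$ at time $r$ and has at least $J/2$ steps left. By (2), the probability of never stopping is at most

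$$\frac2{\sqrt J}+\frac K{\sqrt J}\sum_{1\le r\le\frac12\log J}2^{-r}\big(r+K_02^r+\log J\big)=O\Big(\frac{\log J}{\sqrt J}\Big).$$

Consequently,

$$R\le K\frac{\log J}{\sqrt J}+\frac1{\beta J}+\frac{\Lambda2^J}{\beta N}.$$

Absorbing the middle term into the first proves (10).

For (a), take a sufficiently large fixed $J$. For (b), take $J=\lfloor\kappa n\rfloor$ and a sufficiently large $K'$. Then (10) gives $\Lambda\ge cN^{2/3}/\sqrt n\ge\sqrt N$ for large $n$. ∎

### H. Proof of Theorem 3

*Construction.* Use the convolution of Lemma 3 with $q=2$. Put $z_0=-\log Z(W_{1/4})>0$, and fix $j_0$ so large that

$$\sum_{j>j_0}2^{-j/4}\le z_0/2,\qquad d\,2^{j_0}z_0/2\ge4+2\Delta. \tag{16}$$

Let $h=\lfloor\frac14\log n\rfloor$. An index belongs to $\mathcal A$ if its last sign is minus and its walk satisfies the following conditions.

1. The first $j_0$ signs are plus, and $S_j\ge-j/2$ for all $j\le n$.
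2. $S_j\ge-h$ for all $j\le n$.
3. $S_j\ge\sqrt n$ for $n/2\le j\le n$.

All even indices are frozen, as Lemma 4 requires.

*Rate.* Given the last sign, the three conditions are increasing events in the other signs. The first has probability bounded below because $S_j+j/2$ has positive drift. The second has probability at least $ch/\sqrt n$ by (2). The third has probability bounded below by the central limit theorem and Kolmogorov's maximal inequality. Increasing events in a product space are positively correlated [16], so $|\mathcal A|/N\ge c(\log n)/\sqrt n$.

*Escape probabilities.* Call $s$ *active* if it has length $j\ge j_0$ and $k_s>0$. Along the prefixes of $s$, the quantity $2^{-w}\log(1/Z)$ starts at or above $z_0$. It is unchanged by a plus and decreases by at most $2^{-w}$ at a minus. Condition 1 gives $w\ge a/4$ after $a$ steps, so (16) yields

$$\log\frac1{Z(W^s)}\ge2^{w(s)}z_0/2.$$

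Lemma 4 therefore applies with $t=dz_0t_s/2$. Since $t_s\ge g_s=t_s^2/N$,

$$P(\mathcal E_s)\le3N\,2^{-cg_s}\quad\text{for every active }s. \tag{17}$$

*Information in an active block.* We claim that

$$k_s+n\le Kn^{-1/4}g_s. \tag{18}$$

For $j\ge n/2$, this follows from $k_s\le M_s$ and $g_s\ge M_s2^{\sqrt n}$. For $j<n/2$, the walk of an information index must stay at or above $-h$ for at least $n/2$ further steps. By (2) and $S(s)+h\ge0$,

$$k_s\le KM_s\frac{S(s)+h+1}{\sqrt n}\le KM_s\frac{2^{S(s)+h}}{\sqrt n}\le Kn^{-1/4}g_s.$$

In this case also $g_s\ge\sqrt N\,n^{-1/4}$, which accounts for the term $n$ in (18).

*Moments.* For $i\in\mathcal A$, let $\tilde C_i$ count the visited nodes whose first wrong bit is $i$. Let $s_j$ be the length-$j$ prefix of the string of $i$.

If $\tilde C_i>0$, then $\mathcal E_{s_n}$ occurs. Take the least $j>j_0$ for which $\mathcal E_{s_j}$ occurs. Either $\mathcal E_{s_{j-1}}$ does not occur, or $s_{j-1}=+^{j_0}$ ends at depth $N$. In both cases, all nodes counted by $\tilde C_i$ lie within block $s_{j-1}$. By (18) and $g_{s_{j-1}}\le4g_{s_j}$,

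$$\tilde C_i\le N2^{k_{s_{j-1}}}\le2^{4Kn^{-1/4}g_{s_j}}.$$

Inequality (18) also gives $g_{s_j}\ge n^{5/4}/K$. Thus, for fixed $\beta$ and large $n$, (17) yields

$$\mathbb E[\tilde C_i^\beta]\le\sum_{j=j_0+1}^n3N\,2^{-(c-4K\beta n^{-1/4})g_{s_j}}\le2^{-c'n^{5/4}}$$

with $c'>0$. Hence $\mathbb E[\tilde C^\beta]\le N^{\beta+1}2^{-c'n^{5/4}}\to0$.

*Margin.* Because $z_0$ was defined from $W_{1/4}$, the argument applies to the same codes on $W_{1/4}$, with a decoder matched to that channel. The error probability of this decoder tends to zero, and so does the ML error probability. The codes therefore have margin $1/4$ for large $n$. ∎
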